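\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\title{Stacking with No Extra Space:\\ Stacks of Unequal Capacity, Offline and Online}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Items are loaded into and unloaded from Last In First Out stacks at $p$ points, and no item may block an item that leaves earlier. For stacks of a common capacity $h$, Olsen showed that this takes roughly $(h-1)p/2$ slots of extra space. We let the capacities $h_1\le\dots\le h_s$ differ and ask which stacking areas need no extra space at all. We give the exact answer for offline algorithms, and for deterministic online algorithms that see all items of the current point but no later items. In both cases the condition is $h_i\le\lceil (h_1+\dots+h_i)/K\rceil$ for all $i$. Offline, $K=\max\{p-2,\lfloor (p-2)^2/4\rfloor\}$. Online, $K$ is $1,2,4,7,11,17,26,38,\ldots$ for $p=3,4,5,\ldots$ and grows as $3^{p/3}$. For $p\ge4$ and a total capacity $H\ge 3^p$, the number of stacks required is therefore $\Theta(p^2\log H)$ offline and $\Theta(3^{p/3}\log H)$ online. We also show that if $\delta>0$ is fixed, $p$ is large, $p\le s\le 3^{(1-\delta)p/3}$ and the average capacity is at least $12$, then no choice of capacities lets an online algorithm improve on Olsen's bound by more than a constant factor.
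\end{abstract}

\section{Introduction}

A container ship, a set of dead-end train tracks and the deck of a roll-on/roll-off ship can all be viewed as a collection of stacks. Items enter and leave at a sequence of load/unload points, and a \emph{shift} occurs when an item has to be moved because it blocks an item that is due to leave. Shifts can be avoided by keeping part of the stacking area empty. Olsen~\cite{Olsen26} recently determined, up to a small gap, how much must be kept empty when there are $p$ points and every stack has capacity $h$. An online algorithm manages with $(h-1)\lceil p/2\rceil$ slots of extra space, and an offline algorithm needs nearly as many in the worst case. In that model the waste is unavoidable, and knowledge of the future is of little help.

Real stacks are often not alike, since a hull is deeper in some places than in others and lanes and tracks differ in length. Short stacks can take the leftovers that would otherwise block a tall stack, so one may hope that the waste disappears if the capacities are chosen well. An area where all capacities are $1$ clearly wastes nothing, but it has as many stacks as slots. We ask the following question: \emph{Which stacking areas can be filled to the last slot without shifts, whatever the items are?}

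The answer depends heavily on whether the future is known. The smallest example of this has five points and three stacks of capacities $1$, $1$ and $2$. Every instance with at most four items present at a time can be stacked in this area without shifts, but no online algorithm succeeds on all of these instances.

\subsection{Related Work}

The closest work is~\cite{Olsen26}, whose model we adopt apart from the capacities and the information given to online algorithms. Its algorithm colors all intervals on $p$ points with $\lceil p/2\rceil$ colors, which amounts to a book embedding of the complete graph~\cite{BK79}. Avriel et al.~\cite{APS00} relate stowage to the coloring of circle graphs, Tierney et al.~\cite{TPJ14} study its complexity for bounded capacity, and Olsen and Gross~\cite{OG20} analyze online stacking of random intervals. Lanes of different lengths occur in optimization models for roll-on/roll-off ships~\cite{TLPR26}. We are not aware of earlier work on which capacities make extra space unnecessary.

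The form of our condition is known from a static problem, in which the parts of an integer partition must be grouped so that they produce any $K$ prescribed sums. The case $K=2$ is Brown's criterion for complete sequences~\cite{Brown61}, and Jones and Carlsson~\cite{JC19} find the smallest such partitions for general $K$. Our work consists in showing that the two dynamic problems obey a condition of this form, and in finding $K$. The offline algorithm resembles the greedy decomposition of a flow into widest paths~\cite{VCCM08}. The base $3^{1/3}$ in the online case comes from maximizing a product of integers with a given sum, as in the bound of Moon and Moser~\cite{MM65} on the number of maximal cliques.

\subsection{Contribution}

Let $h_1\le\dots\le h_s$ be the capacities, and put $H_i=h_1+\dots+h_i$ and $H=H_s$. We call the area \emph{$K$-fine} if
\begin{equation}\label{eq:fine}
H_i>K(h_i-1)\quad\text{for } i=1,\dots,s \enspace ,
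\end{equation}
or equivalently, if $h_i\le\lceil H_i/K\rceil$ for all $i$. For $p\ge 3$ we define
\[
M_p=\max\{p-2,\lfloor (p-2)^2/4\rfloor\}
\]
and
\[
L_3=1,\quad L_4=2,\quad L_5=4,\quad L_6=7,\qquad L_p=3L_{p-3}+5\quad\text{for } p\ge 7 \enspace .
\]
Thus $L_p=\Theta(3^{p/3})$. Some values are shown below.
\begin{center}
\begin{tabular}{c|cccccccccc}
$p$   & 3&4&5&6&7&8&9&10&15&20\\ \hline
$M_p$ & 1&2&3&4&6&9&12&16&42&81\\
$L_p$ & 1&2&4&7&11&17&26&38&254&1577
\end{tabular}
\end{center}
Our results are the following. An online algorithm is deterministic, and it sees all items of the current point before it places them.
\begin{itemize}
\item An area needs no extra space offline if and only if it is $M_p$-fine (Theorem~\ref{thm:off}).
\item An area needs no extra space online if and only if it is $L_p$-fine (Theorem~\ref{thm:on}). For $p\ge4$ and $H\ge 3^p$, the least number of stacks that makes extra space unnecessary is thus $\Theta(p^2\log H)$ offline and $\Theta(3^{p/3}\log H)$ online.
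\item Exponentially many stacks are needed online even to reduce the waste substantially. Let $0<\delta<1$, $p\ge 8/\delta$ and $p\le s\le 3^{(1-\delta)p/3}$. Whatever the capacities are, every online algorithm needs at least $\frac15\lfloor\delta p/4\rfloor\lfloor H/(12s)\rfloor$ slots of extra space (Theorem~\ref{thm:waste}). For fixed $\delta$ and $H/s\ge 12$, this is within a constant factor of what Olsen's algorithm achieves with equal capacities.
\end{itemize}

Sec.~\ref{sec:prelim} fixes the model. The three results are proved in Secs.~\ref{sec:off}, \ref{sec:on} and~\ref{sec:waste}, respectively.

\section{Preliminaries}\label{sec:prelim}

The load/unload points are $0,1,\dots,p-1$, where $p\ge3$. We write $z=p-1$ for the last point and $n=p-2$ for the number of \emph{inner} points $1,\dots,n$. A \emph{leg} is the stretch between two consecutive points. An item $[a,b]$ with $a<b$ is loaded at $a$ and unloaded at its \emph{destination} $b$. It is \emph{terminal} if $b=z$. An instance is a multiset of items, and its \emph{load} is the largest number of items present on a leg.

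Items $[a,b]$ and $[a',b']$ \emph{overlap} if $a<a'<b<b'$ or $a'<a<b'<b$. As in~\cite{Olsen26}, unloading precedes loading at every point, and items with later destinations are loaded first. An assignment of the items to stacks is then \emph{shift-free} if no stack receives two overlapping items and stack $j$ holds at most $h_j$ items on every leg.

An \emph{online} algorithm is deterministic and knows $p$ and the capacities. At point $a$ it is shown all items loaded at $a$, and it must assign them to stacks before it learns anything about later points. The algorithm in~\cite{Olsen26} uses even less information, since it places the items one at a time. Our lower bounds apply to such algorithms too, and Observation~\ref{obs:single} explains why we let the algorithm see the whole load list of a point.

\begin{definition}
An area \emph{needs no extra space offline} if every instance with load at most $H$ has a shift-free assignment. It \emph{needs no extra space online} if some online algorithm finds a shift-free assignment for every such instance.
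\end{definition}

An instance is \emph{full} if exactly $H$ items are present on every leg. Any instance with load at most $H$ can be made full by adding dummy items $[a,a+1]$, and this can be done online. Our algorithms will therefore only deal with full instances.

The following elementary estimate converts fineness into a number of stacks (compare~\cite{JC19}).

\begin{lemma}\label{lem:count}
Let $H\ge K\ge2$. The least number of stacks in a $K$-fine area with total capacity $H$ is between $(K-1)\ln(1+H/K)$ and $K\ln(H/K)+K+1$. In particular, it is $\Theta(K\log H)$ for $H\ge K^2$.
\end{lemma}

\begin{proof}
With $H_0=0$, condition (\ref{eq:fine}) gives $H_i+K-1\le(1+\frac1{K-1})(H_{i-1}+K-1)$. Hence $H+K-1\le e^{s/(K-1)}(K-1)$, which implies the lower bound. For the upper bound, start with $x=H$ and repeatedly split a stack of capacity $\lceil x/K\rceil$ off the remaining capacity $x$. The resulting area is $K$-fine. We have $x\le K$ after $\lceil K\ln(H/K)\rceil$ steps, and at most $K$ steps then remain.
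\end{proof}

\section{An Offline Stacking Algorithm}\label{sec:off}

A \emph{chain from $a$ to $b$} is a sequence of items $[a,x_1],[x_1,x_2],\dots,[x_k,b]$. A \emph{route} is a chain from $0$ to $z$, so a route occupies one slot on every leg. If a set of items has the same number $m$ of items on every leg, then equally many items enter and leave at each inner point, and the set splits into $m$ routes.

The algorithm fills the tallest stack with routes, removes these routes from the instance, and continues with the next stack. We need to know how many routes can be found with no overlap among their items.

Let $T_{ab}$ be the number of items $[a,b]$, with $T_{ab}=0$ for $a\ge b$. For $a<b$ define
\begin{equation}\label{eq:f}
f(a,b)=T_{ab}+\max_{a<x<b}\min\{f(a,x),f(x,b)\} \enspace ,
\end{equation}
where an empty maximum is $0$. There are $f(a,b)$ disjoint chains from $a$ to $b$ with no overlap among their items. This follows by induction on $b-a$: join chains from $a$ to $x$ with chains from $x$ to $b$, and add the items $[a,b]$.

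\begin{lemma}\label{lem:routes}
If exactly $m$ items are present on every leg, then $m\le M_p\, f(0,z)$.
\end{lemma}

\begin{proof}
Removing an item $[0,z]$ lowers both $m$ and $f(0,z)$ by one, so we may assume that $T_{0z}=0$. Put $\theta=f(0,z)$. Let $R$ be the set of inner points $x$ with $f(0,x)>\theta$, let $Q$ be the set of inner points $x$ with $f(x,z)>\theta$, and let $X$ be the set of inner points outside $R$. By (\ref{eq:f}) we have $Q\subseteq X$. Each of the $m$ routes has an item that leaves the set $\{0\}\cup R$, so
\begin{equation}\label{eq:cut}
m\le\sum_{x\in X}T_{0x}+\sum_{r\in R}\sum_{x\in X}T_{rx}+\sum_{r\in R}T_{rz} \enspace .
\end{equation}
We have $T_{0x}\le\theta$ for $x\in X$ and $T_{rz}\le\theta$ for $r\in R$. If $r\in R$, $x\in X$ and $r<x$, then $\theta\ge f(0,x)\ge T_{0x}+\min\{f(0,r),T_{rx}\}$. The minimum must be $T_{rx}$, since $f(0,r)>\theta$. This argument and its mirror image give
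\begin{equation}\label{eq:pairs}
T_{0x}+T_{rx}\le\theta\quad\text{and}\quad T_{rz}+T_{rq}\le\theta\qquad(r\in R,\ x\in X,\ q\in Q) \enspace .
\end{equation}

If $|R|\le1$, then these inequalities give $m\le n\theta$. By reversing the order of the points, the same holds if $|Q|\le 1$.

Otherwise choose distinct $r_1,r_2\in R$ and distinct $q_1,q_2\in Q$. We pair each term of the first and the third sum in (\ref{eq:cut}) with a term of the double sum:
\[
\begin{array}{ll}
T_{0q_1}\text{ with }T_{r_2q_1}, \qquad & T_{0x}\text{ with }T_{r_1x}\text{ for }x\ne q_1,\\[2pt]
T_{r_1z}\text{ with }T_{r_1q_1}, & T_{rz}\text{ with }T_{rq_2}\text{ for }r\ne r_1.
\end{array}
\]
No term is used twice. By (\ref{eq:pairs}), every pair and every unpaired term contributes at most $\theta$. Hence $m\le|R||X|\theta\le\lfloor n^2/4\rfloor\theta$.
\end{proof}

\begin{theorem}\label{thm:off}
An area needs no extra space offline if and only if it is $M_p$-fine.
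\end{theorem}

\begin{proof}
Write $M=M_p$. Suppose that the area is $M$-fine, and consider a full instance. Lemma~\ref{lem:routes} gives $f(0,z)\ge\lceil H_s/M\rceil\ge h_s$, so stack $s$ can be filled with $h_s$ routes without overlap. The remaining items form a full instance for the first $s-1$ stacks, and we continue by induction.

For the converse, we consider two families of route types.
\begin{itemize}
\item The $n$ types $[0,b],[b,z]$ with $1\le b\le n$. If $b<b'$, then $[0,b']$ overlaps $[b,z]$.
\item The $\lfloor n^2/4\rfloor$ types $[0,b],[b,c],[c,z]$ with $1\le b\le n/2<c\le n$. Compare the types given by $(b,c)$ and $(b',c')$. If $b<b'$, then $[0,b']$ overlaps $[b,c]$. If $c<c'$, then $[b',c']$ overlaps $[c,z]$.
\end{itemize}
Take a family with $M$ types, and form an instance with $t_k$ routes of type $k$, where $t_1+\dots+t_M=H$. In a shift-free assignment every stack is full on every leg, so the items of a stack split into routes. These routes have types from the family, and they all have the same type because different types overlap. Every type contains an interval that occurs in no other type. It follows that the stacks holding type $k$ have total capacity exactly $t_k$.

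Now suppose that $H_i\le M(h_i-1)$ for some $i$. Then $H_{i-1}+1\le(M-1)(h_i-1)$, so we can choose $t_1,\dots,t_{M-1}\le h_i-1$ with sum $H_{i-1}+1$, and let $t_M$ be the rest. The first $M-1$ types can only use stacks with capacity below $h_i$. These stacks have total capacity at most $H_{i-1}$, so there is no shift-free assignment.
\end{proof}

The algorithm evaluates (\ref{eq:f}) once per stack, so it uses $O(sp^3)$ arithmetic operations.

\section{An Online Stacking Algorithm}\label{sec:on}

An online algorithm with no extra space cannot risk putting two different inner destinations in one stack. It must divide the empty stacks among the destinations, and each destination needs enough short stacks to allow for a new division when it is reached. We describe these repeated divisions by a tree.

\begin{definition}
A \emph{demand tree on $N$ points} is a rooted tree whose vertices are labeled by numbers in $\{0,\dots,N\}$ such that the following holds. A vertex is \emph{internal} if it has a child, and a \emph{leaf} otherwise.
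\begin{itemize}
\item[(T1)] The children of a vertex $v$ have distinct labels, all larger than the label of $v$.
\item[(T2)] If $w$ is an internal vertex with parent $v$, then no proper ancestor of $v$ has a child with the same label as $w$.
\end{itemize}
The tree is \emph{nontrivial} if its root is internal.
\end{definition}

A vertex stands for a point where items are loaded, and its children stand for their destinations. Condition (T2) says that a new division only happens at a point where no earlier division can have sent stacks. Both conditions survive deleting leaves, passing to the subtree below a vertex, and relabeling in an order-preserving way.

Three questions have to be settled:
\begin{enumerate}
\item How many leaves can a demand tree on $n$ points have?
\item How can an algorithm guard against all demand trees at once?
\item Can an adversary exploit every demand tree?
\end{enumerate}

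We begin with the first question. Let $\pi(t)$ be the largest product of positive integers with sum $t$, and let $\pi(0)=1$. The sequence starts $1,1,2,3,4,6,9,12,18$, and it is classical that $\pi(t+3)=3\pi(t)$ for $t\ge2$. It follows that $\pi$ is convex and strictly increasing for $t\ge1$. The definition gives $\pi(t+e)\ge e\,\pi(t)$ for $e\ge1$.

Put $F_N=\pi(0)+\dots+\pi(N)$. This sequence is convex and starts $1,2,4,7,11$. For $N\ge4$ we have $F_N=F_4+3(F_{N-3}-F_1)=3F_{N-3}+5$, so $L_p=F_{p-3}$. We will use the inequality
\begin{equation}\label{eq:F}
F_{r+e}\ge eF_r+\binom e2+\max\{2,e-1\}\qquad(r,e\ge1) \enspace .
\end{equation}
For $r=1$ and $e\le3$ it holds with equality. For $r=1$ and $e\ge3$, increasing $e$ by one adds $\pi(e+2)\ge2e$ to the left side and $e+3\le 2e$ to the right side. Finally, increasing $r$ by one adds $\pi(r+e+1)$ to the left side and $e\,\pi(r+1)$ to the right side. This proves (\ref{eq:F}).

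\begin{lemma}\label{lem:trees}
The maximum number of leaves in a demand tree on $n$ points is $L_p$, and it is attained by a nontrivial tree with root label $0$.
\end{lemma}

\begin{proof}
We may always give the root the label $0$. We show below that the maximum number of \emph{vertices} in a demand tree on $N$ points is $F_N$. This suffices for the following reason. In a tree on $n$ points, map each leaf labeled $n$ to its parent and every other leaf to itself. This is an injection into the vertices of a tree on $n-1$ points, so there are at most $F_{n-1}=L_p$ leaves. Conversely, let $n\ge2$, take a tree on $n-1$ points with $F_{n-1}$ vertices, and give each internal vertex a new child labeled $n$. The result has $F_{n-1}$ leaves. For $n=1$ a single edge will do.

\emph{Construction.} The cases $N\le1$ are clear. Let $1\le d<N$, and give the root children labeled $1,\dots,d$ and $N$. Make each child $b\le d$ the root of a tree with $F_{N-d}$ vertices whose other labels are in $\{d+1,\dots,N\}$, and also give it leaf children labeled $b+1,\dots,d$. A vertex labeled $N$ is never internal, so (T2) holds. The tree has $dF_{N-d}+\binom d2+2$ vertices, which equals $F_N$ for $d=\min\{3,N-1\}$.

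\emph{An auxiliary bound.} Call a demand tree \emph{strict} if the conclusion of (T2) also holds for leaves $w$. We claim that a strict tree on $t$ points has at most $\pi(t+2)-1$ vertices. This is true for a single vertex. If the root has $d\ge1$ children, then their labels do not occur further down. By induction, the number of vertices is at most $1+d(\pi(t-d+2)-1)$. For $d=1$ this is $\pi(t+1)<\pi(t+2)$, and for $d\ge2$ it is at most $\pi(t+2)+1-d$. The claim follows.

\emph{Upper bound.} We use induction on $N$. Let $\tau$ be a demand tree on $N\ge2$ points, and let $U$ be the set of labels of the children of its root. If $1\notin U$, then the label $1$ is unused and $|\tau|\le F_{N-1}$. Otherwise let $d\le N-1$ be maximal with $1,\dots,d\in U$.

Let $\tau_b$ be the subtree rooted at the child labeled $b\le d$. By (T2), its vertices with labels in $\{b+1,\dots,d\}$ are leaves, so they must be children of the root of $\tau_b$. Delete them for all $b\le d$. This removes at most $\binom d2$ vertices, and each $\tau_b$ is left with at most $F_{N-d}$ vertices. If $U\subseteq\{1,\dots,d,N\}$, then $|\tau|\le dF_{N-d}+\binom d2+2\le F_N$ by (\ref{eq:F}).

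In the remaining case, let $c<N$ be the least element of $U$ above $d$. Put $t=c-d-1$ and $r=N-d-1$, so that $1\le t\le r-1$. The root and the subtrees of its children with labels at least $c$ form a tree on $r-t+1$ points. In $\tau_b$, the vertices labeled $c$ are leaves by (T2). Their parents are distinct, and they belong to the strict tree on $t$ points formed by the root of $\tau_b$ and its internal vertices with labels below $c$. Without the vertices labeled $c$, the tree $\tau_b$ is a tree on $r$ points. Therefore
\[
|\tau|\le\binom d2+d\bigl(F_r+\pi(t+2)-1\bigr)+F_{r-t+1} \enspace .
\]
The right side is convex in $t$, so it is enough to check $t=1$ and $t=r-1$. For $t=1$ it equals $(d+1)F_r+\binom{d+1}2+d$, which is at most $F_N$ by (\ref{eq:F}). For $t=r-1$ it equals $dF_{r+1}+\binom d2+4-d$. This is at most $F_N$ by (\ref{eq:F}) if $d\ge2$. If $d=1$, it equals $F_{N-1}+3$, which is at most $F_N$ because $N\ge4$.
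\end{proof}

We turn to the second question. From now on all demand trees are on $n$ points. For a number $\theta\ge0$ and a nonnegative vector $u=(u_0,\dots,u_n)$, the \emph{value} of a demand tree $\tau$ is
\[
\val(\tau;u,\theta)=\theta\cdot(\text{number of leaves of }\tau)-\sum_{v\text{ internal}}u_{\operatorname{label}(v)} \enspace .
\]
A single vertex has value $\theta$. One may think of $u_c$ as the capacity in short stacks that becomes available at point $c$. We say that a point $a$ is \emph{$(u,\theta)$-safe} if every nontrivial demand tree with root label $a$ has negative value. This only depends on $u_a,\dots,u_n$, and it remains true if these numbers are increased. The next lemma says that safety can always be passed on.

\begin{lemma}\label{lem:safe}
Let $a$ be $(u,\theta)$-safe. Let $x$ be a nonnegative vector supported on $\{a+1,\dots,n\}$ with $\sum_b x_b=u_a>0$. Then there is a point $b$ with $x_b>\theta$ that is $(u+x,\theta)$-safe.
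\end{lemma}

\begin{proof}
Suppose not, and let $U=\{b:x_b>0\}$. For each $b\in U$ we choose a demand tree $\tau_b$ with root label $b$. If $x_b\le\theta$, it is a single vertex. Otherwise it is a nontrivial tree with $\val(\tau_b;u+x,\theta)\ge0$. Let $I_b$ be the set of labels of the internal vertices of $\tau_b$ other than the root. In both cases
\begin{equation}\label{eq:gain}
\val(\tau_b;u,\theta)\ge x_b+\sum_{c\in I_b}x_c \enspace .
\end{equation}

Scan $U$ in increasing order, and keep a point unless it belongs to $I_b$ for a point $b$ that has already been kept. All elements of $I_b$ are larger than $b$, so no kept point lies in $I_b$ for any kept $b$. Attaching the trees $\tau_b$ of the kept points to a new root labeled $a$ therefore gives a nontrivial demand tree $\tau$. Every point of $U$ is kept or lies in $I_b$ for a kept $b$. Summing (\ref{eq:gain}) over the kept points gives $\val(\tau;u,\theta)\ge\sum_{b\in U}x_b-u_a=0$. This contradicts the safety of $a$.
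\end{proof}

The algorithm is listed in Fig.~\ref{fig:online}. The \emph{residual capacity} $r_j$ of stack $j$ is $h_j$ minus the number of terminal items in it. Each stack with $r_j>0$ has a \emph{release point} $g(j)$, which is initially $0$. The stacks keep their original numbers even if the residual capacities cease to be sorted. For each stack $j$, the vector $u^j$ is given by the current values of
\[
u^j_c=\sum_{k\le j,\ r_k>0,\ g(k)=c}r_k \enspace .
\]

\begin{figure}[ht]
\begin{center}
\begin{minipage}{0.92\textwidth}
\begin{tabbing}
x\=xxx\=xxx\=\kill
\textbf{Algorithm load($a$)}:\\
\>1:\>\textbf{for} each arriving terminal item \textbf{do}\\
\>2:\>\>put it on the stack with the largest number that has a free slot\\
\>3:\>\textbf{for} each stack $j$ that has a free slot, in decreasing order of $j$, \textbf{do}\\
\>4:\>\>$x_b\leftarrow$ number of unplaced items $[a,b]$, for $b=0,\dots,n$\\
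\>5:\>\>choose a point $b$ with $x_b\ge r_j$ that is $(u^j+x,\,r_j-1)$-safe\\
\>6:\>\>fill stack $j$ with items $[a,b]$ and set $g(j)\leftarrow b$
\end{tabbing}
\end{minipage}
\end{center}
\caption{The online algorithm at point $a$ of a full instance.}
\label{fig:online}
\end{figure}

The second half of the following proof answers the third question.

\begin{theorem}\label{thm:on}
An area needs no extra space online if and only if it is $L_p$-fine.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} We claim that the following holds after the unloading at each point $a\le n$, for every stack $j$ with $r_j>0$:
\begin{itemize}
\item Either $g(j)=a$ and the stack holds only terminal items, or $a<g(j)\le n$ and its residual capacity is filled with items that have destination $g(j)$.
\item The point $g(j)$ is $(u^j,r_j-1)$-safe.
\end{itemize}
At point $0$ we have $u^j_0=H_j>L_p(h_j-1)$, so the claim follows from Lemma~\ref{lem:trees}. Assume that it holds at $a$. The instance is full, so the number of arriving items equals the number of free slots. All free slots are in stacks with release point $a$.

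Consider an execution of line~2 that uses stack $j$. It lowers $r_j$ and $u^j_a$ by one. In a nontrivial tree with root label $a$, only the root has label $a$. The value of the tree thus changes by $1$ minus the number of leaves, and it does not increase. So stack $j$ still satisfies the safety condition if $r_j$ remains positive. The other stacks with free slots have smaller numbers, and their vectors are unchanged.

Now consider the iteration of lines 3--6 for stack $j$. Earlier iterations have not changed $u^j$, and the number of unplaced items is $u^j_a>0$. By Lemma~\ref{lem:safe} with $\theta=r_j-1$, the choice in line~5 is possible. All items are therefore placed. The items counted by $x$ in this iteration end up filling exactly those stacks $k\le j$ that had free slots. Hence the final vector $u^j$ agrees with the vector $u^j+x$ of line~5 in all coordinates above $a$, and stack $j$ satisfies the safety condition at the end.

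For a stack $k$ whose release point was already larger than $a$, the number $r_k$ is unchanged and the coordinates of $u^k$ above $a$ can only have grown. The claim thus holds at the next point. A stack only receives items at points where it holds nothing but terminal items, so no two of its items overlap.

\emph{Necessity.} Suppose that $H_i\le L_p\theta$, where $\theta=h_i-1$, and that some online algorithm handles every instance with load at most $H$. Call a stack \emph{short} if its capacity is at most $\theta$, and \emph{tall} otherwise. For a set $S$ of stacks, let $\sigma(S)$ be the total capacity of its short stacks. Our adversary keeps the area full at all times.

The algorithm can never put two items $[a,b]$ and $[a,b']$ with $b<b'\le n$ in one stack. If it did, the adversary could load only terminal items from then on. The slot vacated at $b$ would have to take an item $[b,z]$, which overlaps $[a,b']$.

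Fix a nontrivial demand tree with root label $0$ and $L_p$ leaves, and let $\lambda(v)$ be the number of leaves in the subtree rooted at $v$. The adversary walks down the tree and maintains the following property of the current vertex $v$. The vertex is internal, and after the unloading at its label $a$, the free space consists of a set $S$ of empty stacks such that
\begin{equation}\label{eq:poor}
S\text{ contains a tall stack}\quad\text{and}\quad\sigma(S)<(\lambda(v)-1)\theta \enspace .
\end{equation}
This holds at the root, because $\sigma(S)\le H_{i-1}\le L_p\theta-\theta-1$.

Let $w_1,\dots,w_d$ be the children of $v$, let $b_k$ be the label of $w_k$, and put $\lambda_k=\lambda(w_k)$. For $k=1,\dots,d-1$ in turn, the adversary loads $\lambda_k\theta$ items $[a,b_k]$, or as many as there is room for if that is fewer. It uses the remaining room for items $[a,b_d]$. Let $t_k$ be the number of items $[a,b_k]$. Destinations are not mixed, so the algorithm partitions $S$ into sets $S_1,\dots,S_d$ with capacities $t_1,\dots,t_d$.

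We claim that some pair $(w_k,S_k)$ satisfies (\ref{eq:poor}). If a set $S_k$ with $t_k\le\lambda_k\theta$ contains a tall stack, then $\sigma(S_k)\le\lambda_k\theta-\theta-1$, as required. Otherwise all tall stacks of $S$ are in $S_d$ and $t_d>\lambda_d\theta$. In that case $\sigma(S_k)=t_k=\lambda_k\theta$ for all $k<d$, and
\[
\sigma(S_d)<(\lambda(v)-1)\theta-\sum_{k<d}\lambda_k\theta=(\lambda_d-1)\theta \enspace .
\]

For the pair found, $\sigma(S_k)\ge0$ forces $\lambda_k\ge2$, so $w_k$ is internal. At the points strictly between $a$ and $b_k$, the adversary replaces all departing items by terminal items. By (T2), no item loaded before $a$ has destination $b_k$. The free space at $b_k$ therefore consists exactly of the stacks in $S_k$, and the adversary moves to $w_k$. The walk can thus be continued forever, which is impossible in a finite tree.
\end{proof}

The bounds on the number of stacks stated in the introduction follow from Theorems~\ref{thm:off} and~\ref{thm:on} and Lemma~\ref{lem:count}. Safety can be tested by going through all demand trees, but we make no claim that line~5 can be carried out in time polynomial in $p$.

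The algorithm uses the complete load list of the current point. This cannot be avoided:

\begin{observation}\label{obs:single}
Let $p\ge4$. An algorithm that must place each item before it sees the next one can handle all instances with load at most $H$ only if all capacities are $1$.
\end{observation}

\begin{proof}
Suppose that some capacity is at least $2$. Present items $[0,2]$ until one of them is put in such a stack, and fill the rest of the area with items $[0,1]$. At point $1$, replace the latter by items $[1,z]$. One of these must share a stack with an item $[0,2]$.
\end{proof}

\section{Online Stacking with Fewer Stacks}\label{sec:waste}

Theorem~\ref{thm:on} leaves open the possibility that a moderate number of well-chosen stacks makes the waste very small, although not zero. We now rule this out. The adversary again follows one of three destinations for many rounds. It ends with pairwise overlapping items, as in the lower bound of~\cite{Olsen26}.

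\begin{theorem}\label{thm:waste}
Let $0<\delta<1$, $p\ge8/\delta$ and $p\le s\le3^{(1-\delta)p/3}$. Consider any area with $s$ stacks and total capacity $H$. If an online algorithm finds a shift-free assignment for every instance with load at most $m$, then
\[
H-m\ge\frac15\left\lfloor\frac{\delta p}4\right\rfloor\left\lfloor\frac H{12s}\right\rfloor \enspace .
\]
\end{theorem}

\begin{proof}
Put $W=H-m$ and $q=\lfloor\delta p/4\rfloor$, so that $2\le q\le s$. The bound is clear if $W\ge H/2$, so we assume that $m\ge H/2$. Let $R=\lceil\log_3(2s/q)\rceil$ and $\theta=\lfloor m/(3^Rq)\rfloor$. Then $2s\le3^Rq<6s$ and $\theta\ge\lfloor H/(12s)\rfloor$. We also have $3R+2q+1\le(1-\delta)p+4+\delta p/2\le p$. It suffices to show that $W\ge q\theta/5$, and we may assume that $\theta\ge1$.

Let $B_k=\{3k-2,3k-1,3k\}$ for $1\le k\le R$, let $B_{R+1}=\{3R+1\}$, and put $\ell_k=3^{R-k}q\theta$. The adversary starts at $a_0=0$ and will choose a point $a_k\in B_k$ for each $k\ge1$. It loads the following items.
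\begin{itemize}
\item At $a_k$ with $0\le k<R$, it loads $\ell_{k+1}$ items for each of the three destinations in $B_{k+1}$. At $a_0$ it also loads $m-\ell_0$ terminal items.
\item At $a_R$, it loads $\ell_R$ items with destination $3R+1$.
\item At every other point before $3R+1$, it replaces the departing items by terminal items.
\end{itemize}
On every leg before point $3R+1$ there are exactly $m$ items, and hence exactly $W$ free slots.

Call a stack \emph{open} at a point if it holds no non-terminal item after the unloading there. Let $\Phi_k$ be the sum of $\min\{r_j,\theta\}$ over the stacks $j$ that are open at $a_k$, where $r_j$ is the residual capacity just before the loading at $a_k$. We have $\Phi_0\le s\theta$.

The items loaded at $a_k$ overlap all non-terminal items that are already present, so they go to open stacks. For $b\in B_{k+1}$, let $S_b$ be the set of stacks in which $b$ is the latest destination of a non-terminal item after this loading. These are disjoint sets of stacks that were open at $a_k$. The adversary lets $a_{k+1}$ be the point $b$ for which $S_b$ contributes least to $\Phi_k$.

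A stack that is open at $b$ either belongs to $S_b$ or held no non-terminal item on the leg before $b$. The stacks of the second kind have total residual capacity at most $W$. Residual capacities never grow, so $\Phi_{k+1}\le\Phi_k/|B_{k+1}|+W$. Consequently,
\[
\Phi_{R+1}\le\frac{s\theta}{3^R}+\frac32W+W\le\frac{q\theta}2+\frac52W \enspace .
\]

After the unloading at $a=3R+1$, only $m-q\theta$ terminal items remain, and all stacks are open. The adversary now presents $\theta$ items $[a+i,a+q+i]$ for each $i=0,\dots,q-1$. The load stays at most $m$, and the last destination is $3R+2q\le z$. These $q$ intervals overlap pairwise, so stack $j$ can take at most $\min\{r_j,\theta\}$ of the $q\theta$ items. Hence $q\theta\le\Phi_{R+1}$, which gives $W\ge q\theta/5$.
\end{proof}

\section{Conclusion}

The extra space needed to avoid shifts can be removed completely by giving the stacks different capacities. We have characterized the capacities for which this happens, both offline and for online algorithms that see the load list of the current point. The two characterizations differ in a single number, which is quadratic in $p$ offline and exponential in $p$ online. Knowledge of the future thus matters far more here than it does for equal capacities.

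It remains open to find the exact amount of extra space needed by an arbitrary area. Another open question is whether the online algorithm can be implemented with a running time per stack that is polynomial in $p$.

\begin{thebibliography}{99}

\bibitem{APS00} M.~Avriel, M.~Penn, and N.~Shpirer. Container ship stowage problem: complexity and connection to the coloring of circle graphs. \emph{Discrete Applied Mathematics}, 103:271--279, 2000.

\bibitem{BK79} F.~Bernhart and P.~C. Kainen. The book thickness of a graph. \emph{Journal of Combinatorial Theory, Series B}, 27:320--331, 1979.

\bibitem{Brown61} J.~L. Brown, Jr. Note on complete sequences of integers. \emph{American Mathematical Monthly}, 68:557--560, 1961.

\bibitem{JC19} B.~Jones and J.~G. Carlsson. Minimum size generating partitions and their application to demand fulfillment optimization problems. arXiv preprint, 2019.

\bibitem{MM65} J.~W. Moon and L.~Moser. On cliques in graphs. \emph{Israel Journal of Mathematics}, 3:23--28, 1965.

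\bibitem{Olsen26} M.~Olsen. Online stacking with a few load/unload points. arXiv:2606.21376, 2026.

\bibitem{OG20} M.~Olsen and A.~Gross. An asymptotically optimal algorithm for online stacking. arXiv:2006.05740, 2020.

\bibitem{TLPR26} O.~R. Thomsen, M.~V.~B. Levinsen, D.~Pacino, and L.~B. Reinhardt. RoRo stowage planning: a systematic study of mathematical formulations. arXiv:2610.36879, 2026.

\bibitem{TPJ14} K.~Tierney, D.~Pacino, and R.~M. Jensen. On the complexity of container stowage planning problems. \emph{Discrete Applied Mathematics}, 169:225--230, 2014.

\bibitem{VCCM08} B.~Vatinlen, F.~Chauvet, P.~Chr\'etienne, and P.~Mahey. Simple bounds and greedy algorithms for decomposing a flow into a minimal set of paths. \emph{European Journal of Operational Research}, 185:1390--1401, 2008.

\end{thebibliography}

\end{document}
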